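\documentclass[reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[comma,sort&compress,numbers]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\one}{{\bf 1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Limit laws for the Laplacian norm]{Limit laws for the spectral norm of the Laplacian of a generalized Wigner matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Laplacian matrices, Variance profile, Spectral norm, Gumbel law, Graphons}
\subjclass[2020]{60B20, 60G70, 05C80}

\begin{abstract}
In this article, we study the fluctuations of the spectral norm of the Laplacian of a symmetric $N\times N$ matrix with independent centered entries. We show that the Gumbel behaviour known for i.i.d.\ entries does not extend to variance profiles. When the variances lie between two positive constants and a moment of order above four is bounded, we find all limit laws compatible with a given limiting graphon. Even a constant graphon can admit an infinite-dimensional family. For arbitrary profiles with sub-Gaussian entries of size $o(1/\log N)$ relative to the norm, we prove an asymptotic product formula for the law of the norm and a sharp lower bound on its fluctuations. An example shows that the formula fails if $o$ is replaced by $O$. For Gaussian entries under the same smallness condition we determine all limit laws. The Tracy--Widom and normal laws are not among them.
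\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The Laplacian $\Delta_N$ of a symmetric matrix $A_N$ is obtained by subtracting the row sums of $A_N$ from its diagonal. When $A_N$ holds the centered edge weights of a random network, $\|\Delta_N\|$ measures how far the Laplacian of the network is from its mean. In most network models the weights have unequal variances. In this article we ask which laws can describe the fluctuations of $\|\Delta_N\|$ under such a variance profile, and how small these fluctuations can be.

For constant variances the order $\sqrt{N\log N}$ of the norm was found by \citet{BDJ} and \citet{DJ}. \citet{Ban} compared the largest eigenvalue with the largest diagonal entry when the rows have comparable variances. \citet{CH} considered variances that lie in an interval $[v_-,v_+]\subset(0,1]$ and converge to a graphon. Assuming $6+\delta$ moments, they showed that the limit points of $\|\Delta_N\|/\sqrt{2N\log N}$ lie almost surely in $[\sqrt{v_-},\sqrt{2v_+}]$. They also identified the limit in probability when all rows have asymptotically the same variance. They left open the problem of finding the fluctuations.

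That problem has since been solved for the largest eigenvalue when the entries are i.i.d. \citet{CLO1} obtained a Gumbel limit for Gaussian entries, and noticed that its centering differs from that of the largest diagonal entry. The same authors extended this to sub-Gaussian entries in \cite{CLO2}, which is the work closest to ours. Both proofs rest on a local law near the edge. We are not aware of a fluctuation result for general variance profiles. In extreme value theory it is known that maxima of independent Gaussian variables with unequal variances can have limits which are not max-stable; see \citet{EKS}.

{\bf Main contribution of the article:} We show that the results of \cite{CH} cannot be improved to a Gumbel law, nor to any limit law determined by the graphon. If $r$ is the maximal degree of the graphon, the possible limits are exactly
\[
\exp\Big(-\int e^{-y/v}\,\kappa(dv)\Big),\qquad \kappa\text{ a probability measure on }[r,v_+].
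\]
This follows from a product formula for the law of $\|\Delta_N\|$ which needs neither a graphon nor a lower bound on the variances. It holds for sub-Gaussian entries that are $o(1/\log N)$ relative to the norm. For a regular graph with Gaussian weights this means that the degree is much larger than $\log N$, and we show that this threshold is optimal. In the same range we prove that no profile makes the norm asymptotically more concentrated than the constant one, and for Gaussian entries we list all limit laws.

The proof uses no local law. A second moment computation shows that the rows whose diagonal entry exceeds three quarters of the norm hardly interact. A Schur complement then reduces each of them to a $2\times2$ matrix. The general idea of attaching extreme eigenvalues to exceptional vertices is familiar from sparse adjacency matrices; see \citet{ADK}.

{\bf Outline of the article:} Section~\ref{sec:result} contains the assumptions and the results. Section~\ref{sec:examples} gives examples, including the one showing that the threshold is optimal. The product formula and the lower bound are proved in Section~\ref{sec:proof1}, and the limit laws are identified in Section~\ref{sec:proof2}. A routine tail estimate is proved in the Appendix.

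\section{The setup and the results}\label{sec:result}
\subsection{Laplacian Matrix}
Let $\{X_{ij}:1\le i<j\le N\}$ be independent centered real random variables with variances $\sigma_{ij}^2\ge0$, not all zero. Their laws may depend on $N$. Put $X_{ji}=X_{ij}$ and $X_{ii}=0$, and define
\[
A_N=(X_{ij}),\qquad V_i=-\sum_jX_{ij},\qquad \Delta_N=A_N+\diag(V_1,\dots,V_N),\qquad d_i=\sum_j\sigma_{ij}^2 .
\]
Thus $d_i$ is the variance of $V_i$. The natural scale of $\|\Delta_N\|$ is the solution $u_N>0$ of
\[
\sum_i\exp\big(-u_N^2/(2d_i)\big)=\tfrac12,
\]
where rows with $d_i=0$ contribute zero. Note that $u_N^2\ge\max_id_i$. We use two sets of assumptions. The first places no structure on the profile.
\begin{enumerate}[label=\textbf{F.\arabic*}]
\item\label{F1} ({\bf Sub-Gaussian entries}) There is $b_N>0$ with $\E[X_{ij}^2\exp(X_{ij}^2/b_N^2)]\le3\sigma_{ij}^2$ for all $i,j$.
\item\label{F2} ({\bf Small entries}) $b_N\log N/u_N\to0$.
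\item\label{F3} ({\bf Gaussian tails for the row sums}) Either the entries are Gaussian, or $b_N(\log N)^2/u_N\to0$.
\end{enumerate}
Assumption \ref{F1} holds if $|X_{ij}|\le b_N$, and also if the entries are Gaussian with $\sigma_{ij}\le b_N/2$. The second set is that of \cite{CH}, with fewer moments.
\begin{enumerate}[label=\textbf{S.\arabic*}]
\item\label{S1} ({\bf Bounded variance}) There are constants $0<v_-\le v_+\le1$ with $v_-\le\sigma_{ij}^2\le v_+$ for $i\ne j$.
\item\label{S2} ({\bf Higher moments}) There are constants $q>4$ and $K$ with $\E|X_{ij}|^q\le K$.
\item\label{S3} ({\bf Graphon convergence}) Let $W_N$ equal $\sigma_{ij}^2$ on the $(i,j)$-th cell of the $N\times N$ grid on $[0,1]^2$. Then $W_N$ converges in the cut metric to a graphon $W$.
\end{enumerate}

\subsection{Distribution of the spectral norm}
Let $Z_1,Z_2,\dots$ be i.i.d.\ standard normal, with tail function $\bar\Phi$. For $x>0$ define
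\[
G_N(x)=\prod_{i=1}^N\PP\Big(|V_i|\le x-\frac{d_i}x\Big),\qquad M_N=\max_{i\le N}\sqrt{d_i}\,\psi(|Z_i|),\qquad\psi(z)=\frac{z+\sqrt{z^2+4}}2 .
\]
The inverse of $\psi$ is $y\mapsto y-1/y$. So for Gaussian entries $G_N$ is the distribution function of $M_N$.

\begin{theorem}\label{thm:formula}
\begin{enumerate}[label=(\alph*)]
\item Under \ref{F1}--\ref{F2}, $\ \sup_{x>0}|\PP(\|\Delta_N\|\le x)-G_N(x)|\to0$.
\item Under \ref{F1}--\ref{F3}, or under \ref{S1}--\ref{S2}, $\ \sup_{x>0}|\PP(\|\Delta_N\|\le x)-\PP(M_N\le x)|\to0$.
\end{enumerate}
Both statements hold for $\lambda_{\max}(\Delta_N)$ when $|V_i|$ and $|Z_i|$ are replaced by $V_i$ and $Z_i$.
\end{theorem}

For i.i.d.\ entries the term $d_i/x$ is the shift of the centering found in \cite{CLO1}. The formula gives the following lower bound on the fluctuations.

\begin{theorem}\label{thm:lower}
Assume \ref{F1}--\ref{F2}, or \ref{S1}--\ref{S2}. For every fixed $t>0$, uniformly in $x>0$,
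\begin{equation}\label{eq:lower}
\PP\Big(\|\Delta_N\|\le x\Big(1+\frac t{2\log N}\Big)\Big)\le\PP(\|\Delta_N\|\le x)^{\exp(-t)}+o(1).
\end{equation}
For i.i.d.\ standard Gaussian entries \eqref{eq:lower} is an equality.
\end{theorem}

In particular, under these assumptions no deterministic sequence approximates $\|\Delta_N\|$ in probability with relative error $o(1/\log N)$.

\subsection{Identification of the limit laws}
Put
\[
w(d,x)=c_0\frac{\sqrt d}{x}\,e^{-x^2/(2d)},\qquad c_0=e\sqrt{2/\pi}.
\]
By Mills' ratio $2\bar\Phi(x/\sqrt d-\sqrt d/x)\sim w(d,x)$ as $d/x^2\to0$. Hence
\begin{equation}\label{eq:mills}
\PP(M_N\le x)=\exp\Big(-\sum_iw(d_i,x)\Big)+o(1)\qquad\text{whenever }\max_id_i=o(x^2).
\end{equation}
We begin with the setting of \cite{CH}. Let $\beta_N$ solve $\sum_iw(d_i,\beta_N)=1$, and define
\[
\kappa_N=\sum_iw(d_i,\beta_N)\,\delta_{d_i/N},\qquad\Lambda_\kappa(y)=\exp\Big(-\int e^{-y/v}\kappa(dv)\Big),\qquad r=\operatorname*{ess\,sup}_x\int_0^1W(x,y)\,dy .
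\]

\begin{theorem}\label{thm:graphon}
\begin{enumerate}[label=(\alph*)]
\item Under \ref{S1}--\ref{S2},
\[
\sup_{y\in\mathbb R}\Big|\PP\Big(\frac{\beta_N}N\big(\|\Delta_N\|-\beta_N\big)\le y\Big)-\Lambda_{\kappa_N}(y)\Big|\to0 .
\]
If \ref{S3} also holds, every weak limit point of $(\kappa_N)$ is a probability measure on $[r,v_+]$.
\item Let $W$ be any graphon with values in $[v_-,v_+]$ and let $\kappa$ be any probability measure on $[r,v_+]$. There are variance profiles satisfying \ref{S1} and \ref{S3} for which $\kappa_N\to\kappa$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:gumbel}
By uniqueness of Laplace transforms, $\Lambda_\kappa$ is a Gumbel law exactly when $\kappa$ is a point mass. So \ref{S1}--\ref{S3} force a Gumbel limit if and only if $r=v_+$. The row stochasticity assumption of \cite[Theorem 2.4]{CH}, that $d_i/N$ tends to a constant uniformly in $i$, also gives a Gumbel limit.
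\end{remark}

More laws appear when the variances are not bounded below.

\begin{theorem}\label{thm:all}
Assume \ref{F1}--\ref{F3}. Suppose that $(\|\Delta_N\|-\xi_N)/\alpha_N$ converges along a subsequence to a non-degenerate law, for some $\alpha_N>0$ and $\xi_N\in\mathbb R$. Up to an increasing affine map, this law is of one of the following types.
\begin{enumerate}[label=(\Roman*)]
\item It has distribution function $\one_{\{y\ge c\}}\exp(-\int e^{-\theta y}m(d\theta))$, where $c\in[-\infty,\infty)$ and $m$ is a non-zero measure on $(0,\infty)$ for which the integral is finite when $y>c$.
\item It is the law of $\max\{c,\sup_ks_k\psi(|Z_k|)\}$, where $c\ge0$, $s_1\ge s_2\ge\dots\ge0$, $s_1>0$ and $\sup_ks_k^2\log k<\infty$.
\end{enumerate}
Conversely, each of these laws is such a limit for Gaussian entries satisfying \ref{F1}--\ref{F2}.
\end{theorem}

\begin{remark}
A law of type (I) has an upper tail that decays at most exponentially fast, and a law of type (II) is bounded below. So the normal and Tracy--Widom laws never occur under \ref{F1}--\ref{F3}, although laws with an atom do. We do not know whether Theorem~\ref{thm:lower} holds for all Gaussian profiles without \ref{F2}. Theorem~\ref{thm:formula} does not, by Proposition~\ref{prop:sharp}.
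\end{remark}

\section{Some examples}\label{sec:examples}
\subsection{A constant graphon with a non-Gumbel limit}
Let $n=\lfloor\sqrt N(\log N)^{1/4}\rfloor$. For $i\neq j$ take $\sigma_{ij}^2=1$ if $\min(i,j)\le n$ and $\sigma_{ij}^2=1/2$ otherwise, and assume \ref{S2}. The limiting graphon is the constant $1/2$. The first $n$ rows have $d_i=N-1$ and the others have $d_i=N/2+O(n)$. Let $x_N$ solve $Nw(N/2,x_N)=1$. Then $x_N^2\sim N\log N$ and $nw(N,x_N)\to2^{1/4}\sqrt{c_0}$. Theorem~\ref{thm:formula} and \eqref{eq:mills} give
\[
\PP\Big(\frac{x_N}N\big(\|\Delta_N\|-x_N\big)\le y\Big)\to\exp\big(-e^{-2y}-2^{1/4}\sqrt{c_0}\,e^{-y}\big).
\]
For the constant profile $1/2$, the same normalization gives $\exp(-e^{-2y})$.

\subsection{Disjoint stars}\label{sec:stars}
Fix $s_1\ge\dots\ge s_p>0$. Take $p$ disjoint stars with $n=\lfloor N/p\rfloor-1$ leaves each, and give the edges of the $k$-th star Gaussian weights of variance $s_k^2/n$. Then \ref{F1}--\ref{F2} hold with $b_N=2s_1/\sqrt n$, since $u_N\ge s_1$. The leaves are negligible in $M_N$, so $\|\Delta_N\|$ converges in law to $\max_{k\le p}s_k\psi(|Z_k|)$.

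\subsection{Inhomogeneous Erd\H{o}s--R\'enyi graphs}
Let $X_{ij}$ be centered Bernoulli variables with parameters $p_{ij}$, so that $\Delta_N$ is the centered graph Laplacian. Here $b_N=1$ and $d_i=\sum_jp_{ij}(1-p_{ij})$. If at least $N^c$ rows have $d_i\ge k_N$, for a fixed $c>0$, then $u_N^2\ge2ck_N\log N$. So \ref{F2} holds if $k_N\gg\log N$, and \ref{F3} holds if $k_N\gg(\log N)^3$. Nothing else is required of the $p_{ij}$.

\subsection{Disjoint cliques}
This example shows that \ref{F2} is the correct threshold.

\begin{prop}\label{prop:sharp}
For every $\vep>0$ there are Gaussian entries satisfying \ref{F1} with $b_N\log N/u_N\to\vep$, and numbers $x_N$, such that
\[
G_N(x_N)\to e^{-1}\qquad\text{and}\qquad\limsup_{N\to\infty}\PP(\|\Delta_N\|\le x_N)\le\exp\big(-e^{\vep^2}\big).
\]
A second Gaussian profile with the same $d_1,\dots,d_N$ satisfies \ref{F1}--\ref{F2}. So at this threshold no formula in terms of the laws of the individual row sums can hold.
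\end{prop}

\begin{proof}
Let $k=\lceil2\vep^{-2}\log N\rceil$. Take $\lfloor N/(k+1)\rfloor$ disjoint cliques of size $k+1$ with standard Gaussian weights. They cover $N'\sim N$ vertices. With $b_N=2$ and $u_N^2=2k\log(2N')$ we get $b_N\log N/u_N\to\vep$. The second profile is the complete graph on these $N'$ vertices with variances $k/(N'-1)$.

Define $x=x_N$ by $2N\bar\Phi((x-k/x)/\sqrt k)=1$. Then $G_N(x)\to e^{-1}$ and $x/k\to\vep$. Fix $\gamma\in(0,1)$ and put $t=x-k/x-(1-\gamma)x/k$. By Mills' ratio, for a covered vertex $i$,
\begin{equation}\label{eq:cliquetail}
N\,\PP(|V_i|\ge t)\to e^{(1-\gamma)\vep^2}.
\end{equation}
Let $a_i$ be the $i$-th column of $A_N$, let $y=a_i/\|a_i\|$, and let $\mu_i=y^T\Delta_Ny$. The compression of $\Delta_N$ to the span of $e_i$ and $y$ has diagonal entries $V_i,\mu_i$ and off-diagonal entry $\|a_i\|$. Hence $\|\Delta_N\|>x$ on the event
\[
\mathcal E_i=\Big\{|V_i|\ge t,\quad|V_i|+\frac{\|a_i\|^2}{x+|\mu_i|}>x\Big\}.
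\]
Condition on $V_i=v$ with $t\le|v|\le x$. Then $\|a_i\|^2-v^2/k$ is a $\chi^2_{k-1}$ variable. Summing over the neighbours of $i$,
\[
-\mu_i=\sum_jX_{ij}y_j^2+\sum_{j<l}X_{jl}(y_j-y_l)^2 .
\]
The first sum is at most $\|a_i\|$ in absolute value. Given $a_i$, the second is centered Gaussian with variance $\sum_{j<l}(y_j-y_l)^4\le2k$. Thus $\mu_i/x\to0$ and $\|a_i\|^2/(x+|\mu_i|)\to\vep+1/\vep$ in probability, uniformly in $v$. Since $x-t\to(1-\gamma)\vep+1/\vep$, we obtain $\PP(\mathcal E_i)\sim\PP(|V_i|\ge t)$.

For $i\neq j$ in one clique, $V_i\pm V_j$ has variance at most $2k+2$. So $\PP(\mathcal E_i\cap\mathcal E_j)\le4e^{-t^2/(k+1)}=N^{-2+o(1)}$. By \eqref{eq:cliquetail} and Bonferroni's inequality, some $\mathcal E_i$ occurs in a given clique with probability $(k+1)N^{-1}(e^{(1-\gamma)\vep^2}+o(1))$. The cliques are independent, and the claim follows on letting $N\to\infty$ and then $\gamma\to0$.
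\end{proof}

\section{Proof of Theorems \ref{thm:formula} and \ref{thm:lower}}\label{sec:proof1}
Write $\ell=\log N$ and drop the subscript from $A_N,\Delta_N,b_N,u_N$. Throughout, $N$ is large and may run along a subsequence. Constants $c,C$ and terms $o(1)$ are uniform in the indices $i,j$, and $o_P(1)$ denotes convergence to zero in probability. The $i$-th column of $A$ is $a_i$, and $A_{ST}$ is the submatrix with rows in $S$ and columns in $T$.

\subsection{Preparatory Lemmas}
The first lemma is a form of Cram\'er's estimate and is proved in the Appendix.

\begin{lemma}\label{lem:cramer}
Assume \ref{F1}.
\begin{enumerate}[label=(\alph*)]
\item An entry $X$ with variance $\sigma^2$ satisfies $\sigma^2\le2b^2$ and $\E e^{X^2/b^2}\le1+3\sigma^2/b^2\le7$. For $|\theta|\le1/b$ we have $\log\E e^{\theta X}=\frac12\theta^2\sigma^2(1+O(|\theta|b))$. Under the law tilted by $e^{\theta X}$, the entry has mean $O(|\theta|\sigma^2)$, variance $\sigma^2(1+O(|\theta|b))$ and third absolute moment $O(b\sigma^2)$.
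\item Suppose $b\ell\to0$ and fix $C_0$. Uniformly over rows with $1/(16\ell)\le d_i\le C_0$ and over $|t|\le C_0$,
\[
\PP(V_i>t)=\bar\Phi\big(t/\sqrt{d_i}\big)\exp\big(h_i(t)+o(1)\big),
\]
where $h_i(0)=0$ and $h_i$ has Lipschitz constant $O(b/d_i^2)=o(1/d_i)$.
\end{enumerate}
\end{lemma}

We shall rescale the entries so that the level $x$ becomes $1$. Call the array $(X_{ij})$ \emph{admissible} if \ref{F1} holds with $b\ell\to0$ and, for some fixed $\zeta>0$,
\[
\prod_i(1-p_i)\ge\zeta,\qquad\text{where }p_i=\PP(V_i>1-d_i).
\]
Constants may depend on $\zeta$. With $\eta=(\log\ell)^{-1/2}$, define
\[
J=\{i:d_i\ge1/(16\ell)\},\qquad H=\{i:d_i>\eta\},\qquad T=H\cup\{i\in J:|V_i|>3/4\}.
\]
Then $H\subseteq T\subseteq J$, and only $T$ is random.

\begin{lemma}\label{lem:tails}
If \ref{F1} holds and $b\ell\to0$, then
\begin{equation}\label{eq:outJ}
\sum_{i\notin J}\PP(|V_i|>3/4)\le2/N.
\end{equation}
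If the array is admissible, then
\begin{equation}\label{eq:sums}
\max_id_i\le C,\qquad\sum_ip_i\le C,\qquad\sum_ie^{-0.51/d_i}\le C,\qquad|H|\le\ell^{o(1)},
\end{equation}
and, uniformly in $i\in J$ and in $s\geq0$ from a bounded set,
\begin{equation}\label{eq:window}
\PP(|V_i-1+d_i|\le s)\le Cp_i\big(s/d_i+o(1)\big)e^{Cs/d_i}.
\end{equation}
\end{lemma}

\begin{proof}
For $i\notin J$, Chernoff's bound with $\theta=4\ell$ gives $\PP(|V_i|>3/4)\le2e^{-3\ell+\theta^2d_i}\le2N^{-2}$. This proves \eqref{eq:outJ}.

If $d_i>1$, Chebyshev's inequality gives $\zeta\le d_i/(d_i-1)^2$, so $d_i\le C$. Also $\sum_ip_i\le\log(1/\zeta)$. For $i\in J$, Lemma~\ref{lem:cramer}(b) gives $p_i\ge\PP(V_i>1)\ge ce^{-0.51/d_i}$. For $i\notin J$ we have $e^{-0.51/d_i}\le N^{-8}$. This proves the third bound, which implies $|H|\le Ce^{0.51/\eta}=\ell^{o(1)}$.

Finally $|(\log\bar\Phi)'(y)|\le1+|y|$. So Lemma~\ref{lem:cramer}(b) gives $\PP(V_i>1-d_i\pm s)=p_i\exp(O(s/d_i)+o(1))$, and \eqref{eq:window} follows.
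\end{proof}

The next lemma uses two known inequalities. The first is a case of the generalized H\"older inequality of \citet{Fin}. If $g_1,\dots,g_N\ge0$ are functions of independent variables and each variable enters at most two of them, then
\begin{equation}\label{eq:finner}
\E\prod_jg_j\le\prod_j(\E g_j^2)^{1/2}.
\end{equation}
The second is \citet[Theorem 1.1]{BvH}, applied conditionally after Gaussian symmetrization. A symmetric matrix $Y$ of order at most $N$, with independent centered entries up to symmetry, satisfies
\begin{equation}\label{eq:bvh}
\E\|Y\|\le C\,\E\max_i\Big(\sum_jY_{ij}^2\Big)^{1/2}+C\sqrt\ell\;\E\max_{i,j}|Y_{ij}|.
\end{equation}

\begin{lemma}\label{lem:rows}
Let $f(v)=\min(v^2,1)$. For an admissible array, the following are $o_P(1)$:
\[
\max_{i\in J}\Big|\frac{\|a_i\|^2}{d_i}-1\Big|,\qquad\max_{i\in J}\frac1{d_i}\sum_jX_{ij}^2f(V_j),\qquad\|A_{H^cH^c}\|.
\]
\end{lemma}

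\begin{proof}
By \ref{F1}, $\E X_{ij}^{2k}\le3(k-1)!\,b^{2k-2}\sigma_{ij}^2$. Bernstein's inequality therefore shows that for deterministic $f_j\in[0,1]$, with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:bern}
\Big|\sum_j(X_{ij}^2-\sigma_{ij}^2)f_j\Big|\le C\big(\sqrt{b^2\ell d_i}+b^2\ell\big).
\end{equation}
Since $b^2\ell=o(1/\ell)$, the right side is $o(d_i)$ for $i\in J$. The choice $f_j=1$ gives the first claim.

The variables $V_j+X_{ij}$, $j\ne i$, are independent of $a_i$. So \eqref{eq:bern} also applies with $f_j=f(V_j+X_{ij})$. Moreover $f$ is Lipschitz, and $\E\max X_{ij}^2\le b^2\log(7N^2)\to0$ by Jensen's inequality. For the second claim it thus suffices to bound $\sum_j\sigma_{ij}^2f(V_j)$. By \eqref{eq:finner} and the inequality $e^y\le1+2y$ on $[0,1]$,
\[
\E\exp\Big(\frac1{4b^2}\sum_j\sigma_{ij}^2f(V_j)\Big)\le\exp\Big(\frac1{2b^2}\sum_j\sigma_{ij}^2d_j\Big).
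\]
Hence, with probability at least $1-1/N$, for all $i\in J$,
\[
\sum_j\sigma_{ij}^2f(V_j)\le2\sum_j\sigma_{ij}^2d_j+8b^2\ell\le2\eta d_i+Cb^2|H|+8b^2\ell=o(d_i).
\]

For $i\notin H$ we have $\E e^{\|a_i\|^2/b^2}\le e^{3\eta/b^2}$, so $\E\max_{i\notin H}\|a_i\|^2\le3\eta+b^2\ell$. Then \eqref{eq:bvh} gives $\E\|A_{H^cH^c}\|\le C(\sqrt\eta+b\ell)\to0$.
\end{proof}

The next lemma is the main estimate. It rests on the inequality $2(3/4)^2>1$: it is less likely that two given rows both reach the level $3/4$ than that one of them reaches the level $1$.

\begin{lemma}\label{lem:HS}
For an admissible array,
\[
\E\sum_{i,j\in T,\ i\ne j}\frac{X_{ij}^2+\langle a_i,a_j\rangle^2}{d_id_j}\to0 .
\]
\end{lemma}

\begin{proof}
Put $\theta_i=0$ for $i\in H$ and $\theta_i=3/(4d_i)$ for $i\in J\setminus H$. Then $\theta_i\le12\ell$ and
\[
\one_{\{i\in T\}}\le e^{\theta_i(V_i-3/4)}+e^{\theta_i(-V_i-3/4)}.
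\]
Fix distinct $i,j\in J$ and a choice of signs, and let $S=\pm\theta_iV_i\pm\theta_jV_j$. Since $\theta_i\theta_j\sigma_{ij}^2=O(b^2\ell^2)=o(1)$, Lemma~\ref{lem:cramer}(a) gives
\[
\log\E e^S\le\big(\tfrac12+o(1)\big)(\theta_i^2d_i+\theta_j^2d_j)+o(1).
\]
As $9/32>0.28$ and $e^{0.28/\eta}=\ell^{o(1)}$, it follows that
\[
e^{-3(\theta_i+\theta_j)/4}\,\E e^S\le\ell^{o(1)}e^{-0.28/d_i-0.28/d_j}.
\]
Under the law tilted by $e^S$ the entries remain independent, and their second moments grow by at most a constant factor. Put $c_{ij}=\sum_k\sigma_{ik}^2\sigma_{jk}^2$. Under this law $\langle a_i,a_j\rangle=\sum_{k\neq i,j}X_{ik}X_{jk}$ has variance $O(c_{ij})$ and mean $O(\theta_i\theta_jc_{ij})$. Since $c_{ij},d_i,d_j\le C$, its second moment is $O(c_{ij}/(d_id_j)^2)$.

Let $B_{ij}=\sigma_{ij}^2+c_{ij}$ and $\rho_i=e^{-0.27/d_i}$. Absorbing the powers of $1/d_i$ and $1/d_j$ into the exponentials, we bound the expectation in the lemma by
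\[
\ell^{o(1)}\sum_{i,j}B_{ij}\rho_i\rho_j .
\]
The symmetric matrix $B$ has entries at most $Cb^2$ and row sums at most $C$. Thus $\|B\|_{1\to\infty}\le Cb^2$ and $\|B\|_{2\to2}\le C$. The Riesz--Thorin theorem gives $\|B\|_{17/9\to17/8}\le Cb^{2/17}$. By \eqref{eq:sums}, $\sum_i\rho_i^{17/9}=\sum_ie^{-0.51/d_i}\le C$. The expectation is therefore at most $\ell^{o(1)}b^{2/17}$, which tends to zero because $b\le1/\ell$.
\end{proof}

\begin{lemma}\label{lem:schur}
For an admissible array, the symmetric difference of the events $\{\lambda_{\max}(\Delta)\le1\}$ and $\{V_i\le1-d_i\text{ for all }i\}$ has probability $o(1)$.
\end{lemma}

\begin{proof}
Let $U=T^c$. By \eqref{eq:outJ} and Lemma~\ref{lem:rows} we may work on the event that $|V_i|\le3/4$ for all $i\in U$ and $\|\Delta_{UU}\|\le4/5$. There $V_i\le1-d_i$ for all $i\in U$, so both events occur if $T$ is empty. Otherwise define
\[
R=(I-\Delta_{UU})^{-1},\qquad D=\diag(d_i)_{i\in T},\qquad P=D^{-1/2}A_{TT}D^{-1/2},\qquad Q=A_{UT}D^{-1/2}.
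\]
The matrix $R$ is positive definite and $\|R\|\le5$. Put $s_i=(1-d_i-V_i)/d_i$. Taking the Schur complement of the $U$ block of $I-\Delta$ gives
\begin{equation}\label{eq:schur}
\lambda_{\max}(\Delta)\le1\quad\Longleftrightarrow\quad\diag(s_i)_{i\in T}-Y\succeq0,\qquad Y=P+Q^TRQ-I.
\end{equation}
By Lemma~\ref{lem:HS}, $\|P\|=o_P(1)$. We also have
\[
Q^TQ=\Big(\frac{\langle a_i,a_j\rangle}{\sqrt{d_id_j}}\Big)_{i,j\in T}-PDP,
\]
so Lemmas~\ref{lem:rows} and \ref{lem:HS} give $\|Q^TQ-I\|=o_P(1)$. Since $R=I+R\Delta_{UU}$, the matrix $Y$ differs from $Q^TR\Delta_{UU}Q$ by $o_P(1)$ in norm. In particular $\|Y\|\le5$ with probability $1-o(1)$. Furthermore
\[
\|\Delta_{UU}Qe_i\|\le\|A_{H^cH^c}\|\,\|Qe_i\|+\Big(\frac1{d_i}\sum_jX_{ij}^2f(V_j)\Big)^{1/2},
\]
so Lemma~\ref{lem:rows} gives $\max_{i\in T}\|Ye_i\|=o_P(1)$.

Let $T_0=\{i\in T:s_i<6\}$. By \eqref{eq:sums} and \eqref{eq:window}, $\E|T_0|\le C$. Let $Y'$ be $Y$ with the rows and columns in $T_0$ set to zero. Then $\|Y'\|\le\|Y\|$ and
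\[
\|Y-Y'\|\le2|T_0|^{1/2}\max_i\|Ye_i\|=o_P(1).
\]
Fix $\tau\in(0,1)$. By \eqref{eq:window}, outside an event of probability $C\tau+o(1)$ we have $|s_i|>\tau$ for all $i\in T$, together with $\|Y\|\le5$ and $\|Y-Y'\|<\tau$. If all $s_i$ are positive, then $\diag(s_i)-Y'\succeq\tau I$, so the condition in \eqref{eq:schur} holds. If some $s_i$ is negative, then $i\in T_0$ and $s_i-Y_{ii}<0$, so it fails. Now let $\tau\to0$.
\end{proof}

It remains to decouple the row sums. We do this by a Lindeberg-type replacement.

\begin{lemma}\label{lem:decouple}
For an admissible array and $I_i=(-\infty,1-d_i]$,
\[
\PP(V_i\in I_i\text{ for all }i)-\prod_i\PP(V_i\in I_i)\to0 .
\]
If $(-X_{ij})$ is also admissible, the same holds for $I_i=\{v:|v|\le1-d_i\}$.
\end{lemma}

\begin{proof}
Put $\pi_i=p_i$ in the first case and $\pi_i=p_i+\PP(-V_i>1-d_i)$ in the second. Then $\sum_i\pi_i\le C$. By \eqref{eq:outJ} we may restrict both expressions to $i\in J$. Go through the pairs $i<j$ in $J$ one at a time, and replace $X_{ij}$ by an independent copy in the $j$-th row sum only. Each row sum keeps its law, and at the end the row sums are independent.

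Consider the step for the pair $i<j$. Let $X=X_{ij}$, let $X'$ be its copy, and let $S_i,S_j$ be the current values of $V_i,V_j$ with this entry left out. The four variables $X,X',S_i,S_j$ are independent, and the other row sums involve neither $X$ nor $X'$. Put $g_i(x)=\one_{\{S_i-x\in I_i\}}$. By exchangeability of $X$ and $X'$, the step changes the probability by at most
\begin{equation}\label{eq:step}
\tfrac12\,\E\big[|g_i(X)-g_i(X')|\,|g_j(X)-g_j(X')|\big].
\end{equation}
Condition on $X,X'$ and let $z=\max(|X|,|X'|)$. The first factor vanishes unless $S_i$ is within $z$ of an endpoint of $I_i$. Since $\PP(|X_{ij}|\le2b)\ge1/2$, for all deterministic $t$ and $s$ we have
\[
\PP(|S_i-t|\le s)\le2\,\PP(|V_i-t|\le s+2b).
\]
The same applies to $j$. By \eqref{eq:window}, the expression \eqref{eq:step} is thus at most
\[
C\pi_i\pi_j\,\E\big[(\ell z+o(1))^2e^{C\ell z}\big]+\PP(z>1).
\]
This is $o(1)\pi_i\pi_j+o(N^{-2})$, because $\E e^{z^2/b^2}\le14$ and $b\ell\to0$. Summing over the pairs completes the proof.
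\end{proof}

\begin{lemma}\label{lem:scale}
Assume \ref{F1}--\ref{F2}, and let $x_N>0$ satisfy $\prod_i\PP(V_i\le x_N-d_i/x_N)\ge\zeta>0$. Then $x_N\ge cu$. Consequently $(X_{ij}/x_N)$ is admissible.
\end{lemma}

\begin{proof}
Suppose $x_N/u\to0$ along a subsequence, and put $x=\max(x_N,\sqrt{b\ell u})$. Then $x/u\to0$ and $b\ell/x\to0$. By monotonicity of the product, $(X_{ij}/x)$ is admissible. So \eqref{eq:sums} gives $d_i\le Cx^2$ and $\sum_ie^{-0.51x^2/d_i}\le C$. Hence
\[
\tfrac12=\sum_ie^{-u^2/(2d_i)}\le C\exp\Big(-\frac{u^2/2-0.51x^2}{Cx^2}\Big)\to0,
\]
which is a contradiction.
\end{proof}

In the rest of this section we treat the norm. The same arguments, with the lower tails of the $V_i$ left out, apply to the largest eigenvalue.

\subsection{Proof of Theorem \ref{thm:formula}(a)}
Fix $\zeta\in(0,1)$ and let $x_N^*=\min\{x>0:G_N(x)\ge\zeta\}$. For any sequence $x_N\ge x_N^*$, both arrays $(\pm X_{ij}/x_N)$ are admissible by Lemma~\ref{lem:scale}. Applying Lemma~\ref{lem:schur} to both, and then Lemma~\ref{lem:decouple}, gives $\PP(\|\Delta\|\le x_N)-G_N(x_N)\to0$. So the convergence is uniform on $[x_N^*,\infty)$.

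By Lemma~\ref{lem:tails}, with $s=0$ in \eqref{eq:window}, the jump of $G_N$ at $x_N^*$ is $o(1)$. Hence
\begin{equation}\label{eq:quantile}
G_N(x_N^*)=\zeta+o(1).
\end{equation}
On $(0,x_N^*)$ both distribution functions are therefore at most $\zeta+o(1)$. Now let $\zeta\to0$.\qed

\subsection{Proof of \eqref{eq:lower} under \ref{F1}--\ref{F2}}
By part (a) it suffices to prove the inequality for $G_N$. Take first $x\ge x_N^*$, and rescale so that $x=1$. Then $d_i\le1$, since $G_N(1)>0$. Put
\[
x'=1+\frac t{2\ell},\qquad\pi_i=\PP(|V_i|>1-d_i),\qquad\pi_i'=\PP(|V_i|>x'-d_i/x').
\]
The two thresholds differ by $(1+d_i/x')t/(2\ell)$, and $\sum_i\pi_i\le C$. Fix $\gamma\in(0,1/2)$ and split the rows into three classes. Let $\Pi_k$ and $\Pi_k'$ be the products of $1-\pi_i$ and of $1-\pi_i'$ over the $k$-th class.

\textbf{Class 1: $d_i\le(1-\gamma)/(2\ell)$.} Chernoff's bound with $\theta=2\ell$ gives $\pi_i\le N^{-1-\gamma+o(1)}$. So $\Pi_1=1-o(1)$.

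\textbf{Class 2: $d_i\ge\ell^{-1/2}$.} The thresholds differ by $o(d_i)$, so $\pi_i-\pi_i'=o(\pi_i)$ by \eqref{eq:window}. So $\Pi_2'=\Pi_2+o(1)$.

\textbf{Class 3: all other rows.} Here $\pi_i=o(1)$, and Lemma~\ref{lem:cramer}(b) gives
\[
\log\frac{\pi_i}{\pi_i'}\le\frac{(1+o(1))\,t}{2\ell d_i}+o(1)\le\frac t{1-\gamma}+o(1).
\]
So $\Pi_3'\le\Pi_3^{\,a}+o(1)$ with $a=e^{-t/(1-\gamma)}$.

Since $\Pi_2\le\Pi_2^{\,a}$, we conclude that $G_N(x')\le G_N(1)^a+o(1)$. Letting $\gamma\to0$ proves \eqref{eq:lower} uniformly in $x\ge x_N^*$. For $x<x_N^*$, monotonicity and \eqref{eq:quantile} bound its left side by $\zeta^{\exp(-t)}+o(1)$. Now let $\zeta\to0$.\qed

\subsection{Proof of Theorem \ref{thm:formula}(b) and end of the proof of Theorem \ref{thm:lower}}
Assume \ref{F1}--\ref{F3}. For Gaussian entries (b) is the same as (a), so suppose $b\ell^2/u\to0$. The Gaussian array with the same variances satisfies \ref{F1}--\ref{F2} with $3b$ in place of $b$. Its product $G_N^g$ is the distribution function of $M_N$.

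It suffices to compare $G_N$ and $G_N^g$ at points $x_N$ where one of them is at least a fixed $\zeta>0$. There $x_N\ge cu$ by Lemma~\ref{lem:scale}. After rescaling to $x_N=1$ we have $b\ell^2\to0$ and $d_i\le1$. Rows outside $J$ are negligible for both arrays by \eqref{eq:outJ}. For $i\in J$, Lemma~\ref{lem:cramer}(b) holds with $h_i=O(b\ell^2)=o(1)$. So the values of $\PP(|V_i|>1-d_i)$ for the two arrays agree up to a factor $1+o(1)$. Their sum is bounded, and hence $G_N(1)-G_N^g(1)\to0$.

Now assume \ref{S1}--\ref{S2}. Choose $\gamma>0$ so small that $L=N^{1/2-\gamma}$ satisfies $N^2L^{-q}\to0$. Let $\widetilde X_{ij}$ be $X_{ij}\one_{\{|X_{ij}|\le L\}}$ minus its mean, and mark the associated quantities with a tilde. With probability $1-o(1)$ no entry exceeds $L$ in absolute value, and then
\[
\|\Delta-\widetilde\Delta\|\le2NKL^{1-q}=o(1).
\]
Also $0\le d_i-\widetilde d_i\le2NKL^{2-q}=o(1)$. Thus $\widetilde u\ge c\sqrt N$, and the truncated array satisfies \ref{F1}--\ref{F3} with $b=2L$. Moreover $|M_N-\widetilde M_N|/\sqrt\ell=o_P(1)$, while $\sqrt N/\widetilde M_N$ is tight, and hence so is $\sqrt N/\|\widetilde\Delta\|$. Therefore
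\[
\ell\big(\|\Delta\|/\|\widetilde\Delta\|-1\big)=o_P(1),\qquad\ell\big(M_N/\widetilde M_N-1\big)=o_P(1).
\]
Apply \eqref{eq:lower} to the truncated array and let $t\to0$. This shows that such perturbations change the distribution functions of $\|\widetilde\Delta\|$ and $\widetilde M_N$ by $o(1)$, uniformly. So (b) and \eqref{eq:lower} pass to the original array.

Finally, for i.i.d.\ standard Gaussian entries, (b) and \eqref{eq:mills} show that $2\ell\log(\|\Delta\|/\beta_N)$ has the limit law $\exp(-e^{-y})$. Shifting $y$ by $t$ raises this function to the power $e^{-t}$, which gives equality in \eqref{eq:lower}.\qed

\section{Proof of Theorems \ref{thm:graphon} and \ref{thm:all}}\label{sec:proof2}
By Theorem~\ref{thm:formula}(b) we may replace $\|\Delta_N\|$ by $M_N$ throughout.

\begin{proof}[Proof of Theorem \ref{thm:graphon}]
(a) By \ref{S1}, every $d_i$ is of order $N$ and $\beta_N^2$ is of order $N\ell$. For any $x$ of order $\sqrt{N\ell}$, uniformly for bounded $y$,
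\begin{equation}\label{eq:shift}
w(d_i,x+yN/x)=(1+o(1))\,w(d_i,x)\,e^{-yN/d_i}.
\end{equation}
With \eqref{eq:mills} this gives the convergence for bounded $y$. It is uniform on $\mathbb R$ because the laws $\Lambda_{\kappa_N}$ are tight.

Each $\kappa_N$ is a probability measure on $[0,v_+]$. Let $0<v<v'<r$. Convergence in the cut metric implies, after relabelling, convergence of the degree functions in $L^1$. So at least $cN$ rows have $d_i\ge v'N$. Since $w$ is increasing in $d$, we get $cNw(v'N,\beta_N)\le1$, and
\[
\kappa_N([0,v])\le Nw(vN,\beta_N)\le\frac1c\exp\Big(-\frac{\beta_N^2}{2N}\Big(\frac1v-\frac1{v'}\Big)\Big)\to0 .
\]

(b) Start from the profile in which $\sigma_{ij}^2$, $i\ne j$, is the average of $W$ over the $(i,j)$-th cell. It satisfies \ref{S1}, converges to $W$ in $L^1$, and has $d_i\le rN$. If $r=v_+$ we are done by (a).

Otherwise suppose first that $\kappa=\sum_{k=1}^p\omega_k\delta_{v_k}$ with $\omega_k>0$ and $r<v_k\le v_+$. Choose $v_0\in(r,\min_kv_k)$ and put $x_N^2=2v_0N\ell$. Take disjoint sets of vertices $B_1,\dots,B_p$ with
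\[
|B_k|=\big\lfloor\omega_k/w(v_kN,x_N)\big\rfloor=N^{v_0/v_k+o(1)}.
\]
Their union has size $O(N^{1-\gamma})$ for some $\gamma>0$. Reset $\sigma_{ij}^2=\sigma_{ji}^2=v_k$ whenever $i\in B_k$ and $j$ lies outside this union. This preserves \ref{S1} and the $L^1$ convergence.

Rows in $B_k$ now have $d_i=v_kN+O(N^{1-\gamma})$, so that $w(d_i,x_N)\sim w(v_kN,x_N)$. The remaining rows have $d_i\le rN+O(N^{1-\gamma})$, so their weights $w(d_i,x_N)$ sum to at most $N^{1-v_0/r+o(1)}\to0$. Hence
\[
\sum_iw(d_i,x_N)\,\delta_{d_i/N}\to\kappa .
\]
By \eqref{eq:shift} this forces $\beta_N=x_N+o(N/x_N)$, and then $\kappa_N\to\kappa$. The measures just treated are weakly dense among the probability measures on $[r,v_+]$. A diagonal argument gives the general case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
\textbf{Part 1: Only the two types occur.}
Rescale so that $M_N$ has median $1$. Let $s_{N,1}\ge s_{N,2}\ge\cdots$ be the numbers $\sqrt{d_i}$, followed by zeros. Since $\psi(z)\ge z$, we have $\PP(s_{N,k}|Z_1|\le1)^k\ge1/2$. Hence
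\begin{equation}\label{eq:sk}
s_{N,k}^2\le C/\log(k+1).
\end{equation}
Pass to a subsequence along which $s_{N,k}\to s_k$ for every $k$.

Suppose $s_1>0$. By \eqref{eq:sk} and the Borel--Cantelli lemma, $\sup_ks_k\psi(|Z_k|)$ is almost surely finite. If $k_N\to\infty$ slowly enough, it is the limit in probability of $\max_{k\le k_N}s_{N,k}\psi(|Z_k|)$. The maximum over $k>k_N$ has median in $[0,1]$. It is a Lipschitz function of $(Z_k)$ with constant at most $s_{N,k_N}\to0$. By Gaussian concentration it converges in probability to a constant $c$ along a further subsequence. So $M_N$ converges to a law of type (II), which is non-degenerate. The convergence of types theorem finishes this case.

Suppose $s_1=0$. Gaussian concentration gives $M_N\to1$ in probability. As the limit law $F$ is non-degenerate, $\alpha_N\to0$ and $\xi_N\to1$. For fixed $y$ put
\[
x=(\xi_N^2+2\alpha_N\xi_Ny)^{1/2}=\xi_N+\alpha_Ny+o(\alpha_N).
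\]
Then
\[
\sum_iw(d_i,x)=(1+o(1))\int e^{-\theta y}m_N(d\theta),\qquad m_N=\sum_{i:\,d_i>0}w(d_i,\xi_N)\,\delta_{\alpha_N\xi_N/d_i}.
\]
Let $c=\inf\{y:F(y)>0\}$. By \eqref{eq:mills}, these Laplace transforms converge to $-\log F(y)$ at every continuity point $y>c$ of $F$. They are convex, so this holds at every $y>c$. A finite pointwise limit of Laplace transforms on a half-line is the Laplace transform of a measure on $[0,\infty)$; see \cite[XIII.1, Theorem 2a]{Fel}. Call this measure $m$. It has no atom at $0$ because $F(\infty)=1$, and it is non-zero because $F$ is non-degenerate. So $F$ is of type (I).

\textbf{Part 2: Every such law occurs.}
Let $\mathcal C$ be the set of limit laws of affinely normalized norms, for Gaussian entries satisfying \ref{F1}--\ref{F2}. It is closed under increasing affine maps, and under weak limits by a diagonal argument. By Section~\ref{sec:stars} it contains the law of every finite maximum $\max_{k\le p}s_k\psi(|Z_k|)$.

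For type (II), keep the first $n$ terms and add $n$ further terms with $s=c/\sqrt{2\log n}$. The maximum of the added terms tends to $c$ in probability as $n\to\infty$. So the law lies in $\mathcal C$.

For type (I), suppose first that $c=-\infty$ and $m=\sum_{k\le p}\omega_k\delta_{\theta_k}$. For each $k$ take $\lfloor\omega_k/w(\alpha/\theta_k,1)\rfloor$ terms with $s^2=\alpha/\theta_k$, and call the maximum of all of them $M$. By \eqref{eq:mills}, $(M-1)/\alpha$ converges to the required law as $\alpha\to0$. For general $m$, truncation and discretization give finitely supported measures $m^{(n)}$ whose Laplace transforms converge to that of $m$ on $(c,\infty)$. If $c>-\infty$, add the atom $e^{nc}\delta_n$ to $m^{(n)}$. Its transform $e^{-n(y-c)}$ tends to $0$ for $y>c$ and to $\infty$ for $y<c$. The corresponding laws converge weakly to the required one.
\end{proof}

\section*{Appendix}
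The proof below is Cram\'er's tilting argument, as in \cite[XVI.7]{Fel}. We include it because we need uniformity over triangular arrays.

\begin{proof}[Proof of Lemma~\ref{lem:cramer}]
(a) Assumption \ref{F1} gives $\sigma^4\le\E X^4\le2b^2\sigma^2$ and $\E[|X|^3e^{|X|/b}]\le Cb\sigma^2$. The bound on $\E e^{X^2/b^2}$ follows from $e^y\le1+ye^y$. Put $g(\theta)=\E e^{\theta X}\ge1$. For $|\theta|\le1/b$ we have $g''(\theta)=\sigma^2(1+O(|\theta|b))$. Hence $g'(\theta)=O(|\theta|\sigma^2)$ and $g(\theta)=1+O(\theta^2b^2)$. So $(\log g)''(\theta)=\sigma^2(1+O(|\theta|b))$, and the remaining claims follow.

(b) Write $d=d_i$, and note that $b/d\to0$. For $t<0$ put $h_i(t)=0$ and use the Berry--Esseen theorem, whose error is $O(b/\sqrt d)=o(1)$.

Let $0\le t\le C_0$ and $\Gamma(\theta)=\log\E e^{\theta V_i}$. By (a), $\Gamma''=d(1+O(b/d))$ on $[0,2C_0/d]$. So $\Gamma'(\theta)=t$ has a root $\theta=\theta_t=(t/d)(1+O(b/d))$. Define
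\[
h_i(t)=\frac{t^2}{2d}-t\theta_t+\Gamma(\theta_t).
\]
Then $h_i(0)=0$ and $h_i'(t)=t/d-\theta_t=O(b/d^2)$. If $\widetilde\E$ denotes expectation under the law tilted by $e^{\theta V_i}$, then
\[
\PP(V_i>t)=e^{h_i(t)-t^2/(2d)}\;\widetilde\E\big[e^{-\theta(V_i-t)}\one_{\{V_i>t\}}\big].
\]
Under this law $V_i$ has mean $t$ and variance $\Gamma''(\theta)$, and the integrand has total variation at most $2$. By (a) and the Berry--Esseen theorem, the last expectation equals
\[
\Psi\big(\theta\sqrt{\Gamma''(\theta)}\big)+O(b/\sqrt d),\qquad\Psi(y)=\E\big[e^{-yZ_1}\one_{\{Z_1>0\}}\big]=e^{y^2/2}\bar\Phi(y).
\]
Since $\Psi(y)$ decreases and $y\Psi(y)$ increases, the main term is $(1+o(1))\Psi(t/\sqrt d)$. This is at least $c\sqrt d$, so the relative error is $O(b/d)=o(1)$. This proves (b).
\end{proof}

\end{document}
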